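# An Elementary Error Analysis of Opinion Dynamics with Higher-Order Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the higher-order Friedkin–Johnsen model, agents average opinions along random walks of length at most $T$. Zhang, Xu, Zhang and Chen approximate its equilibrium by iterating on a sampled graph, and bound the error through spectral sparsification. We prove their bound using one expectation, a scalar Chernoff estimate and one induction. On a graph with $n$ nodes and $m$ edges, we use $O(Tm\epsilon^{-2}\log n)$ sampled walks, with unbiased weights and with lengths drawn according to the model's coefficients. With probability at least $1-1/n$, the bound then holds whenever its right-hand side is at most $1$, the range of the opinions. It holds without this proviso if the output is clipped to $[0,1]$. We show that the unrestricted, unclipped statement is false. For opinions and resistances fixed before sampling, the same proof removes a factor $\sqrt n$ from the bound, under the corresponding proviso.

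**Keywords:** Opinion dynamics · social network · random walk · graph sparsification · Chernoff bound

## 1 Introduction

How opinions form in a social network is often studied with the Friedkin–Johnsen (FJ) model (Friedkin and Johnsen 1990), in which each agent balances an innate opinion against the opinions of its neighbors. The model converges when every agent has positive resistance to persuasion (Das et al. 2013). Its equilibrium has been computed by iteration (Chan et al. 2019) and by Laplacian solvers (Xu et al. 2021), and single entries have been estimated in sublinear time (Neumann et al. 2024; Feng et al. 2025).

Zhang et al. (2021) extended the model to walks of length up to $T$. They showed that it converges to a unique equilibrium $z^*$, and proposed an algorithm, Approx, that iterates on a graph built from $O(Tm\epsilon^{-2}\log n)$ sampled walks. Let $\alpha_{\min}$ be the least resistance and put $q=1-\alpha_{\min}$. Their main guarantee, the Approximation Error theorem, asserts that the iterates satisfy

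$$
\|\tilde x^{(t)}-z^*\|_\infty\le \frac{4\epsilon\sqrt n\,q(1-q^t)+q^t}{\alpha_{\min}}\qquad(t\ge0).\tag{1}
$$

Their argument, the only one we know, starts from the sparsification theorem of Cheng et al. (2015). That theorem rests on comparisons between Laplacians, effective resistances and matrix concentration (Spielman and Srivastava 2011). A singular value lemma of Qiu et al. (2019), two inductions and a Neumann series follow.

The statement and its proof also need three repairs.

1. The sampling weight in the pseudocode lacks a normalizing factor.
2. The sampled transition matrix is assumed to be nonnegative, but its diagonal can be negative. The iteration can then diverge, so (1) is false as literally stated.
3. In the revised text, the spectral argument produces a factor $\sqrt{d_{\max}/d_{\min}}$, involving the extreme degrees, that (1) omits. Spectral similarity alone does not imply (1).

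In this paper, we prove (1) without spectral theory. We compare the iterates directly with $z^*$. Only two things then matter about the sampled matrix: its row sums and its action on $z^*$. Both are sums of independent bounded scalars.

With unbiased weights and the sample size of Theorem 2, we obtain (1) with high probability, simultaneously for all innate opinions, resistances and times, whenever its right-hand side is at most $1$. A larger bound is already met by every vector in $[0,1]^n$, so clipping the output makes (1) valid for all parameters. We also obtain (1) for all parameters whenever the nonnegativity assumed by Zhang et al. does hold. For an input fixed in advance, the factor $\sqrt n$ disappears. Section 5 shows that the qualifications are needed.

The ingredients have precedents. The sampler and the walk identity behind Lemma 1 are due to Cheng et al. (2015); see Qiu et al. (2019) for the weights. Applying concentration at the true fixed point is standard in reinforcement learning (Kearns and Singh 1999; Azar et al. 2013; Pananjady and Wainwright 2019). Spielman and Teng (2011) control sampled degrees by a Chernoff bound, and our union bound over $\{0,1\}^n$ is the usual one for $\ell_1$ deviations (Weissman et al. 2003). Our contribution is to show that these tools suffice here, including when the sampled matrix is not stochastic.

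## 2 Preliminaries

This section fixes the notation and recalls the model.

### 2.1 Graphs and Matrices

Let $G$ be a simple connected undirected graph with $n\ge2$ nodes, $m$ edges and positive edge weights. Its adjacency matrix is $A=(a_{ij})$, its degrees are $d_i=\sum_j a_{ij}$, and $D=\operatorname{diag}(d_i)$. Put $P=D^{-1}A$. For nonnegative $\beta_1,\dots,\beta_T$ with sum $1$, define

$$
P^*=\sum_{r=1}^T\beta_rP^r,\qquad L_\beta=D-DP^*.
$$

The matrix $P^*$ is row-stochastic, and $DP^*$ is symmetric.

### 2.2 Norms

We write $\|x\|=\max_i|x_i|$. The induced norm of a matrix is its largest absolute row sum. The all-ones vector is $\mathbf 1$, and $e_i$ is the $i$-th basis vector. To *clip* a vector is to replace each entry by the nearest point of $[0,1]$.

### 2.3 The Higher-Order FJ Model

Agent $i$ has an innate opinion $s_i\in[0,1]$ and a resistance $\alpha_i\in(0,1]$. With $\Lambda=\operatorname{diag}(\alpha_i)$, the opinions evolve by

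$$
x^{(t+1)}=\Lambda s+(I-\Lambda)P^*x^{(t)}.\tag{2}
$$

Note that $\|I-\Lambda\|=q<1$. We use the convention $0^0=1$.

## 3 Convergence Analysis

The convergence results of Zhang et al. follow from the textbook contraction argument, which we include for completeness.

**Theorem 1.** *The system (2) has a unique equilibrium $z^*=(I-(I-\Lambda)P^*)^{-1}\Lambda s$. It lies in $[0,1]^n$, and $\|x^{(t)}-z^*\|\le q^t\|x^{(0)}-z^*\|$ for every $x^{(0)}$.*

*Proof.* The matrix $B=(I-\Lambda)P^*$ has norm $q<1$. Thus $By=y$ forces $y=0$, so $I-B$ is invertible. Moreover, $x^{(t)}-z^*=B^t(x^{(0)}-z^*)$. The update preserves the closed set $[0,1]^n$, which therefore contains the limit. ∎

## 4 Estimation of the Equilibrium Opinion Vector

In this section, we analyze first the sampling and then the iteration, and combine the two into the error bound.

### 4.1 Path Sampling

Fix a distribution $\pi$ on $\{1,\dots,T\}$ with $\pi_r>0$ whenever $\beta_r>0$.

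> **Algorithm Approx.** Start from $\tilde A=0$, and repeat steps 1–3 independently $M$ times.
>
> 1. Draw $r$ from $\pi$, a uniform $k\in\{1,\dots,r\}$, and a uniform edge $(u,v)$.
> 2. Take $k-1$ random walk steps from $u$ and $r-k$ from $v$. This gives a walk $p=(u_0,\dots,u_r)$ with $(u_{k-1},u_k)=(u,v)$.
> 3. Add $w\,(e_{u_0}e_{u_r}^\top+e_{u_r}e_{u_0}^\top)$ to $\tilde A$, where
> $$w=\frac{2rm\beta_r}{\pi_rMZ(p)},\qquad Z(p)=\sum_{j=1}^r\frac{2}{a_{u_{j-1}u_j}}.$$
> 4. Put $\tilde L=\operatorname{diag}(\tilde A\mathbf 1)-\tilde A$ and $\tilde P=I-D^{-1}\tilde L$.
> 5. Starting from $\tilde x^{(0)}=s$, iterate $\tilde x^{(t+1)}=\Lambda s+(I-\Lambda)\tilde P\tilde x^{(t)}$.

The pseudocode of Zhang et al. takes $\pi$ uniform and omits the factor $1/\pi_r$. By Lemma 1 below, its Laplacian has mean $L_\beta/T$ instead of $L_\beta$. One may either restore the factor or draw the lengths in proportion to $\beta$, as Cheng et al. do within each parity class. Our analysis covers both choices.

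Define

$$
\kappa=\max_{r:\,\beta_r>0}\frac{r\beta_r}{\pi_r},
$$

where the factor $r$ may be dropped if all edge weights are $1$. Then $\kappa\le T$ if $\pi=\beta$, and also if $\pi$ is uniform and $G$ is unweighted. For uniform $\pi$ on a weighted graph, $\kappa\le T^2$.

We work with the nonnegative matrix $Q=D^{-1}\tilde A$, for which

$$
\tilde P=Q+\operatorname{diag}(\mathbf 1-Q\mathbf 1).\tag{3}
$$

**Lemma 1.** *We have $\mathbb E\,Q=P^*$. Each sample adds at most $h=2\kappa m/M$ to any row sum of $Q$.*

*Proof.* Swapping $u,v$ and replacing $k$ by $r+1-k$ only reverses the walk. We may therefore assume that the edge in step 1 is oriented at random. Put

$$
\omega(p)=\frac{\prod_{j=1}^r a_{u_{j-1}u_j}}{\prod_{j=1}^{r-1}d_{u_j}}.
$$

Given $r$ and $k$, the walk $p$ has probability $\omega(p)/(2m\,a_{u_{k-1}u_k})$. Averaging over $k$ and multiplying by $\pi_r$ gives

$$
\Pr(p)=\frac{\pi_r\,\omega(p)Z(p)}{4rm},\qquad\text{so}\qquad \Pr(p)\,w=\frac{\beta_r\,\omega(p)}{2M}.
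$$

The sum of $\omega(p)$ over walks of length $r$ from $i$ to $j$ is $(DP^r)_{ij}$. Hence $\mathbb E[w\,e_{u_0}e_{u_r}^\top]=DP^*/(2M)$. Adding the transpose and summing over the samples gives $\mathbb E\,\tilde A=DP^*$.

Next, $Z(p)\ge2/a_{u_0u_1}\ge2/d_{u_0}$, so $w/d_{u_0}\le\kappa m/M$. For unit weights, use $Z(p)=2r$ and $d_{u_0}\ge1$ instead. The same bound holds at $u_r$, and the factor $2$ in $h$ allows for $u_0=u_r$. ∎

**Lemma 2.** *For fixed $y\in[0,1]^n$ and $0<\rho\le2$,*

$$
\Pr\big(\|(Q-P^*)y\|>\rho\big)\le 2n\exp\Big(-\frac{\rho^2M}{8\kappa m}\Big).
$$

*Proof.* By Lemma 1, $S=(Qy)_i$ is a sum of independent variables $X\in[0,h]$, and its mean is $\mu=(P^*y)_i\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, every $|\lambda|\le1/h$ satisfies

$$
\mathbb E\,e^{\lambda X}\le1+(\lambda+\lambda^2h)\,\mathbb EX\le e^{(\lambda+\lambda^2h)\mathbb EX}.
$$

Thus $\mathbb E\,e^{\lambda(S-\mu)}\le e^{\lambda^2h}$. Markov's inequality with $\lambda=\pm\rho/(2h)$ bounds each tail by $e^{-\rho^2/(4h)}$. Sum over the two tails and the $n$ coordinates. ∎

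### 4.2 Error of the Iteration

The next lemma is deterministic. It turns an estimate for one step into an estimate for all steps.

**Lemma 3.** *Let $\tilde P\mathbf 1=\mathbf 1$ and $\theta>0$, and suppose that*

$$
\|\tilde Px-P^*z^*\|\le\|x-z^*\|+\theta\qquad\text{whenever }\|x-z^*\|\le1.\tag{4}
$$

*If $\theta q\le\alpha_{\min}$, or if $\tilde P$ is entrywise nonnegative, then*

$$
\|\tilde x^{(t)}-z^*\|\le q^t+\frac{\theta q}{\alpha_{\min}}(1-q^t)\qquad\text{for all }t\ge0.\tag{5}
$$

*In every case, (5) holds with $\tilde x^{(t)}$ replaced by its clipped version.*

*Proof.* Call the right-hand side $b_t$. Then $b_0=1$ and $b_{t+1}=q(b_t+\theta)$. Also, $b_t$ is a convex combination of $1$ and $\theta q/\alpha_{\min}$.

The case $t=0$ holds because $s,z^*\in[0,1]^n$. Assume (5) at time $t$. Then $\|\tilde x^{(t)}-z^*\|\le1$ under either hypothesis. Under the first, $b_t\le1$. Under the second, $\tilde P$ is stochastic and the iterates stay in $[0,1]^n$. So (4) applies, and

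$$
\|\tilde x^{(t+1)}-z^*\|=\|(I-\Lambda)(\tilde P\tilde x^{(t)}-P^*z^*)\|\le q(b_t+\theta)=b_{t+1}.
$$

Clipping never increases the distance to $z^*$. If $\theta q>\alpha_{\min}$, then $b_t\ge1$, so every clipped vector satisfies the bound. ∎

We now obtain the main result.

**Theorem 2 (Approximation Error).** *Let $0<\epsilon\le1$, $0<\delta<1$ and*

$$
M\ge8\kappa m\,\epsilon^{-2}\ln(4n/\delta).
$$

*(a) For $s$ and $\Lambda$ fixed before sampling, take $\theta=4\epsilon$.*

*(b) For all $s$ and $\Lambda$ simultaneously, take $\theta=4\epsilon\sqrt n$.*

*In each case, the following holds with probability at least $1-\delta$. The iterates of Approx satisfy (5) if $\theta q\le\alpha_{\min}$ or $\tilde P$ is nonnegative, and the clipped outputs satisfy (5) without either condition.*

*Proof.* Put $\rho=\theta/4\ge\epsilon$. We claim that, with probability at least $1-\delta$,

$$
\|Q\mathbf 1-\mathbf 1\|\le\epsilon\qquad\text{and}\qquad\|(Q-P^*)z^*\|\le\rho.\tag{6}
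$$

By Lemma 2, the first inequality fails with probability at most $\delta/2$. In case (a), so does the second, because $z^*$ does not depend on the samples.

In case (b) with $\rho\le2$, apply Lemma 2 to every $y\in\{0,1\}^n$. The total failure probability is at most $2^n\cdot2n\,(\delta/4n)^n\le\delta/2$. By convexity, the estimate extends to all of $[0,1]^n$, and so to every possible $z^*$. If $\rho>2$, the second inequality follows from the first, since $Qz^*$ and $P^*z^*$ both lie in $[0,2]^n$. This proves the claim.

Assume (6). As $Q$ is nonnegative, $\|Q\|\le1+\epsilon$. By (3),

$$
\tilde Px-P^*z^*=Q(x-z^*)+(Q-P^*)z^*+\operatorname{diag}(\mathbf 1-Q\mathbf 1)\,x.
$$

If $\|x-z^*\|\le1$, then $\|x\|\le2$, and the three terms have norms at most $\|x-z^*\|+\epsilon$, $\rho$ and $2\epsilon$. Hence (4) holds with $\theta=4\rho$, and Lemma 3 applies. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, with probability at least $1-\delta$, inequality (1) holds for all $s$, $\Lambda$ and $t$ for which its right-hand side is at most $1$. On the same event, it holds for all $s$, $\Lambda$ and $t$ if $\tilde P$ is nonnegative or the output is clipped.*

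*Proof.* Take $\theta=4\epsilon\sqrt n$. The right-hand side of (1) is at least that of (5). It is also a convex combination of $\theta q/\alpha_{\min}$ and $1/\alpha_{\min}$. If $\theta q>\alpha_{\min}$, then $\alpha_{\min}<1$ and both numbers exceed $1$. So a right-hand side of at most $1$ forces $\theta q\le\alpha_{\min}$. Apply Theorem 2(b). ∎

For $\kappa\le T$ and $\delta=1/n$, the sample size is $O(Tm\epsilon^{-2}\log n)$, as in Zhang et al. For a fixed input, Theorem 2(a) gives error at most $\xi\in(0,1]$ with $\epsilon=\xi\alpha_{\min}/8$ and $t\ge\alpha_{\min}^{-1}\ln(2/\xi)$. This saves a factor of order $n$ in the number of samples compared with (1).

### 4.3 Arbitrary Spectral Sparsifiers

The proof of (1) is complete. We add that Lemma 3 also gives the variant with a degree ratio, in which $\tilde L$ need not come from sampling. Following Zhang et al., call a graph Laplacian $\tilde L$ *$(1+\epsilon)$-spectrally similar* to $L_\beta$ if

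$$
|x^\top(L_\beta-\tilde L)x|\le\epsilon\,x^\top\tilde Lx\qquad\text{for all }x.
$$

**Proposition 1.** *Let $n\ge3$ and $0<\epsilon\le1/2$, and let $\tilde L$ be $(1+\epsilon)$-spectrally similar to $L_\beta$. Then $\tilde P=I-D^{-1}\tilde L$ satisfies (4), and hence the conclusions of Lemma 3, with $\theta=4\epsilon\sqrt{n\,d_{\max}/d_{\min}}$.*

*Proof.* Put $E=L_\beta-\tilde L$ and $N=n\,d_{\max}/d_{\min}\ge3$. Similarity gives $|x^\top Ex|\le2\epsilon\,x^\top L_\beta x$. By polarization and rescaling,

$$
|x^\top Ey|\le2\epsilon\sqrt{(x^\top L_\beta x)(y^\top L_\beta y)}.
$$

We have $(L_\beta)_{ii}\le d_i$, and

$$
z^{*\top}L_\beta z^*=\tfrac12\sum_{i,j}d_iP^*_{ij}(z_i^*-z_j^*)^2\le\tfrac12 n\,d_{\max}.
$$

Taking $x=e_i$ and $y=z^*$ yields $\|(\tilde P-P^*)z^*\|=\|D^{-1}Ez^*\|\le\epsilon\sqrt{2N}$. Taking $x=y=e_i$ yields $c_i:=\tilde L_{ii}/d_i\le1+2\epsilon$. Row $i$ of $\tilde P$ thus has absolute sum $|1-c_i|+c_i\le1+4\epsilon$.

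Now write $\tilde Px-P^*z^*=\tilde P(x-z^*)+(\tilde P-P^*)z^*$, and use $4+\sqrt{2N}\le4\sqrt N$. ∎

## 5 Examples on Small Networks

Three networks, each with three nodes, show why the qualifications above are needed.

### 5.1 Small Resistances

Let $T=1$, and let $G$ be the path with $a_{12}=3$ and $a_{23}=1$. If the first edge is drawn $M(1+\gamma)/2$ times, the sampled weights are $3(1+\gamma)$ and $1-\gamma$. For $y=(1,-1,1)^\top$, we get

$$
\frac{y^\top\tilde Ly}{y^\top Dy}=2+\gamma.
$$

Since $\tilde P$ is similar to the symmetric matrix $I-D^{-1/2}\tilde LD^{-1/2}$, it has a real eigenvalue $\lambda\le-1-\gamma$.

Take $M$ large, $\epsilon=8/\sqrt M$ and $\delta=1/3$. These meet the sample requirement of Theorem 2. Let $s=e_2$, and give all agents the resistance determined by $\alpha_{\min}=\epsilon q/32$. By the central limit theorem, $\gamma>\epsilon/32=1/(4\sqrt M)$ with probability greater than $0.4$. On this event, $q|\lambda|>1$.

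Let $v$ be a left eigenvector for $\lambda$. If $v_2=0$, then $-\gamma v_1=\lambda v_1$ and $\gamma v_3=\lambda v_3$, which forces $v=0$. Thus $v_2\ne0$, and

$$
v^\top(\tilde x^{(t+1)}-\tilde x^{(t)})=(q\lambda)^t\,q(\lambda-1)v_2
$$

is unbounded, while the right-hand side of (1) is bounded in $t$.

So the unrestricted form of (1) is false. Moreover, in the condition $4\epsilon q\le\alpha_{\min}$ of Theorem 2(a), the constant $4$ cannot be lowered to $1/32$. Outcomes with $\epsilon/32<\gamma\le\epsilon/2$ are $(1+\epsilon)$-spectrally similar to $L_\beta$, so a proviso is also needed in the setting of Proposition 1.

### 5.2 Spectral Similarity Alone

Let $T=1$, and let $G$ be the triangle with $(a_{12},a_{13},a_{23})=(1,1,W)$, where $W$ is large. Let $\tilde L$ have the weights $(2,0,W)$. With $f=x_1-x_2$ and $g=x_2-x_3$,

$$
|x^\top(L_\beta-\tilde L)x|=|2fg+g^2|\le\frac2{\sqrt W}(f^2+Wg^2)\le\frac2{\sqrt W}\,x^\top\tilde Lx.
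$$

Similarity therefore holds with $\epsilon=2/\sqrt W$. Take $s=(0,0,1)^\top$ and resistances $(1/2,1,1)$. Then $z_1^*=1/4$, while $\tilde x_1^{(t)}=0$ for every $t$.

The right-hand side of (1) is at most $4\sqrt3\,\epsilon+2^{1-t}$, which is below $1/4$ for large $W$ and $t$. Hence (1) cannot be deduced from spectral similarity, even when its right-hand side is small.

### 5.3 Uniform Lengths on Weighted Graphs

Let $G$ be the path with $a_{12}=1$ and $a_{23}=T$. Take $\beta_T=1$ and $\pi$ uniform. Only samples with $r=T$ have positive weight.

Given $r=T$, the event $u_0=1$ requires either $k=1$ or a final random step from node $2$ to node $1$. It therefore has probability at most $2/T$, and so does the event $u_r=1$. Each sample thus gives node $1$ an edge with probability at most $4/T^2$. If $M=o(T^2)$ as $T\to\infty$, node $1$ is isolated with probability tending to $1$.

Take $s=(0,1,1)^\top$ and resistances $(1/2,1,1)$. When node $1$ is isolated, $\tilde x_1^{(t)}=0$ for all $t$. However, $P^*_{11}\le1/(T+1)$, so $z_1^*\ge(1-P^*_{11})/2\ge1/4$. The quadratic dependence on $T$ is therefore necessary for uniform lengths on weighted graphs. The choice $\pi=\beta$ avoids it.

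## 6 Conclusion

We proved the error bound for the higher-order FJ model from two entrywise sampling estimates and one induction. With unbiased weights and the sample size of Theorem 2, it holds with high probability whenever its right-hand side is at most $1$, and for all parameters after clipping. The factor $\sqrt n$ enters only through the requirement that one sample serve every input at once. We did not try to optimize the dependence of the error on $\alpha_{\min}$, which variance-sensitive estimates may improve.

## References

Azar MG, Munos R, Kappen HJ (2013) Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning 91:325–349

Chan THH, Liang Z, Sozio M (2019) Revisiting opinion dynamics with varying susceptibility to persuasion via non-convex local search. In: Proc. WWW

Cheng D, Cheng Y, Liu Y, Peng R, Teng SH (2015) Spectral sparsification of random-walk matrix polynomials. arXiv:1502.03496

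Das A, Gollapudi S, Panigrahy R, Salek M (2013) Debiasing social wisdom. In: Proc. KDD

Feng W, Li Z, Peng P (2025) Sublinear-time algorithms for diagonally dominant systems and applications to the Friedkin–Johnsen model. arXiv:2509.13112

Friedkin NE, Johnsen EC (1990) Social influence and opinions. Journal of Mathematical Sociology 15:193–206

Kearns M, Singh S (1999) Finite-sample convergence rates for Q-learning and indirect algorithms. In: Advances in Neural Information Processing Systems 11

Neumann S, Dong Y, Peng P (2024) Sublinear-time opinion estimation in the Friedkin–Johnsen model. arXiv:2404.16464

Pananjady A, Wainwright MJ (2019) Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. arXiv:1909.08749

Qiu J, Dong Y, Ma H, Li J, Wang C, Wang K, Tang J (2019) NetSMF: Large-scale network embedding as sparse matrix factorization. In: Proc. WWW. arXiv:1906.11156

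Spielman DA, Srivastava N (2011) Graph sparsification by effective resistances. SIAM Journal on Computing 40:1913–1926

Spielman DA, Teng SH (2011) Spectral sparsification of graphs. SIAM Journal on Computing 40:981–1025

Weissman T, Ordentlich E, Seroussi G, Verdú S, Weinberger MJ (2003) Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, HP Laboratories

Xu W, Bao Q, Zhang Z (2021) Fast evaluation for relevant quantities of opinion dynamics. In: Proc. WWW

Zhang Z, Xu W, Zhang Z, Chen G (2021) Opinion dynamics incorporating higher-order interactions. arXiv:2102.03569. Revised as: Opinion dynamics in social networks incorporating higher-order interactions
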